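# Hysteresis and Chaos in Smooth Primal-Dual Dynamical Systems for Time-Varying Strongly Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual gradient systems keep the Lagrange multipliers nonnegative either by a projection or smoothly, by slowing each multiplier down near zero. This paper determines what they track, as the gain tends to infinity, on a time-varying (TV) strongly convex problem that satisfies Slater's condition. Every limit obeys one hysteresis law: each constraint stores its past slack in a bucket, and the state minimizes the cost subject only to the constraints whose buckets are empty. The projected system has buckets of zero capacity and tracks the optimizer. The smooth systems have infinite capacity, and their limits are infeasible whenever an inactive constraint later becomes essential. We then prove that the limit is unique if the data are analytic, or if the active gradients of every subproblem are linearly independent. It need not be unique for general $C^\infty$ data. Finally, we realize every polynomial self-map of a cube as a period map of the limit, and give a periodic two-variable quadratic program on which the smooth systems have positive topological entropy at every sufficiently large gain.

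## I. Introduction

In many control applications the cost and the constraints of an optimization problem change while it is being solved. The solution is then a trajectory, and one looks for a dynamical system that follows it. Prediction-correction interior point dynamics [2], contracting dynamics [3] and regularized projected primal-dual dynamics [4] have been developed for this purpose. A common expectation is that a system which solves every frozen problem will also track, provided that its gain is high or the problem varies slowly.

Inequality constraints put this expectation to the test, because they switch between being active and inactive. Raveendran, Mahindrakar and Vaidya [1] identified the difficulty. In the dynamics obtained by differentiating the Karush-Kuhn-Tucker (KKT) conditions, multipliers that reach zero stay there, so they introduced an extra term and a projection to release them. An apparent alternative is to never let a multiplier reach zero. This is done by the smooth saddle-point flow $\dot\lambda_i=\lambda_ig_i$ of Dürr and Ebenbauer [5], by the exponential method of multipliers [6], and by gradient ascent on $\log\lambda_i$. We ask what such methods track when the problem moves.

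For one multiplier, the underlying mechanism is the classical delay of a bifurcation, which lasts until an integral of the growth rate vanishes [7]. Multidimensional versions follow a prescribed finite sequence of transitions [8], and Klausmeier [9] used the same idea to approximate seasonal food webs. Logarithmic rescalings like ours give rigorous limits for autonomous models in ecology [10] and learning [11], [12]. To our knowledge, these results do not cover a general TV convex program, where switches may be simultaneous or may accumulate.

The limit found here is a differential complementarity problem that is nonlinear in the multiplier. Stewart's uniqueness theorem [13] treats dynamics that are affine in the multiplier. For mechanical impacts, Ballard [14] found a contrast between analytic and smooth data similar to the one below.

The contributions of this work are the following. All of them assume a strongly convex cost, convex constraints and Slater's condition.

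1. We identify all high-gain limits of a family of gradient systems containing the projected flow and the smooth flows, with arbitrary bounded prediction terms (Theorem 1). The design of the system affects the limit law through a single number, which decides whether a reactivated constraint is tracked (Corollary 1). The exponential method of multipliers obeys the same law under fast sampling (Proposition 1).
2. We prove that the limit is unique under linear independence, with data that are only continuous in time. For analytic data, Slater's condition suffices (Theorem 2). For $C^\infty$ data, a loss of independence at one instant can destroy uniqueness (Proposition 2).
3. On periodic quadratic programs with simple bounds, the limit can iterate any polynomial self-map of a cube (Theorem 3). With two variables, chaos occurs in the smooth systems themselves at all large gains (Theorem 4).

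## II. Notations and Math Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, the $i$th unit vector is $e_i$, the vector of ones is $\mathbf 1$, and $[m]=\{1,\dots,m\}$. For an index set $S$, $u_S$ denotes the corresponding subvector. As in [1], $[b]_a^+$ equals $b$ if $a>0$ and $\max\{0,b\}$ if $a=0$. We allow $a=\infty$.

Solutions of differential equations are absolutely continuous and satisfy the equation almost everywhere (a.e.). We often use the fact that the derivative of an absolutely continuous function vanishes a.e. on each of its level sets.

### B. An integral estimate

The next lemma is a form of the $W^{1,1}$ Lipschitz property of the polyhedral stop operator, due to Desch and Turi [15]. Appendix A gives a self-contained proof.

**Lemma 1.** *Let $M\in\mathbb R^{d\times d}$ be symmetric and positive definite. There is a constant $C_M$ with the following property. If $u$ is absolutely continuous on $[a,b]$, $v$ and $r$ are integrable, and a.e.*
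$$\dot u=Mv+r,\qquad u_iv_i\le0\quad(i=1,\dots,d),$$
*then $\int_a^b\|v\|\le C_M\big(\|u(a)\|+\int_a^b\|r\|\big)$.*

## III. Problem Statement

For $t\in[0,T]$ consider the problem
$$\min_{x\in\mathbb R^n} f(x,t)\quad\text{s.t.}\quad g_i(x,t)\le0,\ \ i\in[m],\tag{1}$$
with Lagrangian $L(x,\lambda,t)=f(x,t)+\lambda^\top g(x,t)$ and optimizer $x^\star(t)$. Two assumptions are in force throughout.

**Assumption 1.** The functions $f$ and $g_i$ are twice differentiable in $x$. They and these derivatives are continuous on $\mathbb R^n\times[0,T]$. Each $g_i$ is convex in $x$, and $\nabla_{xx}f\succeq\mu I_n$ for some $\mu>0$.

**Assumption 2 (Slater's condition).** For each $t$ there is a point at which all constraints hold strictly.

For $I\subseteq[m]$, let $P_I(t)$ be problem (1) with only the constraints in $I$, and let $x_I(t)$ be its minimizer. Thus $x^\star=x_{[m]}$. Multipliers of $P_I(t)$ exist by Assumption 2, and we extend them by zero outside $I$. If $I\subseteq J$ and $x_I(t)$ is feasible for $P_J(t)$, then $x_I(t)=x_J(t)$. For $\lambda\ge0$, let $X(\lambda,t)$ be the minimizer of $L(\cdot,\lambda,t)$.

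**Lemma 2.**

*(i) There are a smooth curve $\hat x(t)$ and constants $\gamma,C_0>0$ such that, for all $x$, $t$ and $\lambda\ge0$,*
$$\nabla_xL^\top(x-\hat x)\ \ge\ \tfrac\mu2\|x-\hat x\|^2+\gamma\|\lambda\|_1+\lambda^\top g(x,t)-C_0.\tag{2}$$

*(ii) The KKT triples $(x,\lambda,t)$ of $P_I$ form a compact set, and the maps $x_I$ and $X$ are continuous. If the multiplier of $P_I(t)$ is unique for every $t$, it is continuous.*

*(iii) If $I\subseteq J$ and $\lambda$ is a multiplier of $P_J(t)$, then*
$$\lambda^\top g(x_I(t),t)\ge\tfrac\mu2\|x_I(t)-x_J(t)\|^2.\tag{3}$$

The proof is in Appendix B.

We study the dynamical systems
$$\begin{aligned}\dot x&=-\alpha\nabla_xL(x,\lambda,t)+p(t),\\ \dot\lambda_i&=\varphi(\lambda_i)\,\big[\alpha g_i(x,t)+q_i(t)\big]^+_{\lambda_i-\delta},\qquad \lambda_i\ge\delta,\quad\lambda_i(0)>0.\end{aligned}\tag{4}$$
Here $\alpha>0$ is the gain, $\delta\in[0,1)$ is an optional floor for the multipliers, and $p,q$ are prediction terms, possibly generated by feedback. After a change of time, a high gain is the same as a slowly varying problem.

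**Assumption 3.** The function $\varphi:[0,\infty)\to[0,\infty)$ is locally Lipschitz, is positive on $(0,\infty)$, and satisfies $\int_1^\infty s/\varphi(s)\,ds=\infty$. The signals $p,q$ are measurable and bounded by a constant independent of $\alpha$.

If $\varphi(0)=0$, the multipliers remain positive by Gronwall's inequality. If also $\delta=0$, the projection never acts, and we call (4) a *smooth system*. Our problem is to find the limit of $x$ as $\alpha\to\infty$.

## IV. High-Gain Limit of the Primal-Dual Dynamical Systems

We proceed in three steps:

- rescale the multipliers and define the limit law;
- prove convergence to this law;
- determine when the limit tracks the optimizer.

### A. The limit law

Put
$$h(s)=\int_s^1\frac{dr}{\varphi(r)},\qquad w_i^\alpha=\frac{h(\lambda_i)}\alpha,\qquad K_\alpha=\frac{h(\delta)}\alpha .$$
For $\varphi(s)=s$ this means $\lambda_i=e^{-\alpha w_i^\alpha}$.

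A *high-gain sequence* is a sequence of solutions $(x^\alpha,\lambda^\alpha)$ of (4) on $[0,T]$, with bounded initial states, such that
$$\alpha\to\infty,\qquad\delta\to0,\qquad K_\alpha\to K\in[0,\infty],\qquad w^\alpha(0)\to w^0\in\mathbb R^m.$$
A fixed initial state gives $w^0=0$. We call $K$ the *capacity*. Every smooth system has $K=\infty$.

| System | $\varphi(s)$ | $\delta$ | Capacity |
|---|---|---|---|
| Projected flow | $1$ | $0$ | $0$ |
| Smooth saddle-point flow | $s$ | $0$ | $\infty$ |
| Ascent on $\log\lambda$ | $s^2$ | $0$ | $\infty$ |
| Exponentially small floor | $s$ | $e^{-\alpha K}$ | $K$ |
| Polynomially small floor | $s$ | $1/\alpha$ | $0$ |

**Definition 1.** A *bucket trajectory* of capacity $K$ is a Lipschitz map $w:[0,T]\to\mathbb R^m$ with $0\le w_i\le K$ that satisfies a.e.
$$\dot w_i=-\big[g_i(x(t),t)\big]^+_{K-w_i},\qquad x(t)=x_{I(t)}(t),\qquad I(t)=\{i:w_i(t)=0\}.\tag{5}$$
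The function $x$ is its *output*.

Bucket $i$ fills, up to its capacity, while constraint $i$ is slack. It drains while the constraint is violated. The constraint is imposed only when the bucket is empty, as in the token buckets of network traffic control.

**Remark 1.** Let $K=\infty$. Suppose that $w\ge0$ is Lipschitz, $\lambda\ge0$, $\lambda_iw_i=0$ and $\dot w=-g(X(\lambda,t),t)$ a.e. Then $g_i=0$ a.e. on $\{w_i=0\}$, so $(X(\lambda,t),\lambda)$ is a KKT pair of $P_{I(t)}(t)$. Hence $w$ is a bucket trajectory.

### B. Convergence analysis

For $\eta>0$ let $\Psi_\eta(s)=\int_\eta^{\max\{s,\eta\}}(r-\eta)/\varphi(r)\,dr$. If $\eta>\delta$, then along (4)
$$\tfrac d{dt}\Psi_\eta(\lambda_i)=\max\{\lambda_i-\eta,0\}\,(\alpha g_i+q_i).\tag{6}$$
By Assumption 3, the function $E=\frac12\|x-\hat x\|^2+\sum_i\Psi_1(\lambda_i)$ has bounded sublevel sets in $\{\lambda\ge0\}$.

**Lemma 3.** *There are $\alpha_0$ and $E_0$ such that $E(t)\le\max\{E(0),E_0\}$ along every solution of (4) with $\alpha\ge\alpha_0$.*

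**Lemma 4.** *Let $x^k$, $\lambda^k\ge0$ and $\nu^k\ge0$ be uniformly bounded measurable functions on $[0,T]$. Let $w^k$ be absolutely continuous with $w^k(0)\to w^0$, and let $K_k\to K$. Write $g^k=g(x^k,t)$ and $d^k=\nabla_xL(x^k,\lambda^k,t)$. Suppose that*

*(a) $\dot w^k+g^k+\nu^k\to0$ in $L^\infty$;*

*(b) $\min\{w_i^k,\lambda_i^k\}\to0$ uniformly, $w_i^k\le K_k$, and $\nu_i^k=0$ where $w_i^k<K_k$;*

*(c) $d^k\to0$ weakly in $L^2$, and $\limsup_k\int_0^T\big((d^k)^\top x^k-(\lambda^k)^\top g^k\big)\le0$.*

*Then, along a subsequence, $w^k$ converges uniformly to a bucket trajectory of capacity $K$ starting at $w^0$, and $x^k$ converges in $L^2$ to its output.*

These lemmas are proved in Appendices C and D.

**Theorem 1.** *Under Assumptions 1–3, every high-gain sequence has a subsequence along which $w^\alpha$ converges uniformly to a bucket trajectory of capacity $K$ starting at $w^0$, and $x^\alpha$ converges in $L^2(0,T)$ to its output.*

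*Proof.* By Lemma 3 the states are uniformly bounded, say $\lambda_i\le C$. We verify the hypotheses of Lemma 4. The chain rule gives
$$\dot w_i^\alpha=-g_i-q_i/\alpha-\nu_i^\alpha,$$
where $\nu_i^\alpha=\max\{0,-g_i-q_i/\alpha\}$ if $\lambda_i=\delta$, and $\nu_i^\alpha=0$ otherwise. This proves (a). Since $h$ is strictly decreasing, it also proves the last two statements of (b).

We always have $w_i^\alpha\ge h(C)/\alpha$. For any $\eta>0$, either $\lambda_i\le\eta$ or $w_i^\alpha\le h(\eta)/\alpha$. This proves the first statement of (b).

The functions $\nabla_xL=(p-\dot x)/\alpha$ are uniformly bounded and their primitives tend to zero uniformly. Hence they tend to zero weakly. Moreover,
$$\int_0^T\nabla_xL^\top x=\frac1\alpha\Big(\int_0^Tp^\top x-\tfrac12\|x(T)\|^2+\tfrac12\|x(0)\|^2\Big)\to0.$$
By (6), $\int_0^T\max\{\lambda_i-\eta,0\}\,g_i\to0$ for each $\eta>0$. This integral differs from $\int_0^T\lambda_ig_i$ by $O(\eta)$, so the latter tends to zero too. This proves (c). ∎

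Call constraint $i$ *essential* at time $t$ if deleting it changes $x^\star(t)$.

**Corollary 1.** *Consider a high-gain sequence under Assumptions 1–3.*

*(i) If $K=0$, then $x^\alpha\to x^\star$ in $L^2$.*

*(ii) If $K>0$ and some constraint is inactive at $x^\star(t_1)$ and essential at a time $t_2>t_1$, then*
$$\liminf_{\alpha\to\infty}\int_0^T\max\{0,g_1(x^\alpha,t),\dots,g_m(x^\alpha,t)\}\,dt>0.$$

*Proof.* If $K=0$, then $I(t)=[m]$, so every subsequential limit is $x^\star$.

If (ii) fails, Theorem 1 gives a bucket trajectory whose output is feasible a.e., and hence equals $x^\star$ a.e. Let $i$ be the constraint in question. By (5), $w_i$ is nondecreasing and is positive for $t>t_1$. Thus $i\notin I(t)$, and $x_{[m]\setminus\{i\}}=x^\star$ a.e. after $t_1$. By continuity this equality holds at $t_2$, a contradiction. ∎

**Remark 2.** Every output satisfies $f(x(t),t)\le f(x^\star(t),t)$ and $\int_0^tg_i(x(s),s)\,ds\le w_i^0$. When $w^0=0$, neither the excess cost nor the signed cumulative constraint violation reveals the failure in (ii).

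### C. Sampled implementation

Fix $c>0$ and $\lambda_0\in\mathbb R^m_{>0}$, and let $t_k=k\Delta$ with $\Delta=T/N$. One step of the exponential method of multipliers [6] per sample reads
$$x_k=\arg\min_x\Big\{f(x,t_k)+\frac1c\sum_i\lambda_{k-1,i}\,e^{cg_i(x,t_k)}\Big\},\qquad\lambda_{k,i}=\lambda_{k-1,i}\,e^{cg_i(x_k,t_k)}.$$

**Proposition 1.** *Under Assumptions 1 and 2, as $N\to\infty$, the conclusions of Theorem 1 and Corollary 1(ii) hold with $K=\infty$ and $w^0=0$. Here $x^\alpha$ is replaced by the step function equal to $x_k$ on $(t_{k-1},t_k]$, and $w^\alpha$ by the linear interpolant of $-(\Delta/c)\log\lambda_k$.*

*Proof.* We have $\nabla_xL(x_k,\lambda_k,t_k)=0$. Since $s\log(s/s')\ge s-s'$,
$$c\,\lambda_k^\top g(x_k,t_k)\ge\|\lambda_k\|_1-\|\lambda_{k-1}\|_1.\tag{7}$$
Together with (2), this gives $\|\lambda_k\|_1\le\max\{\|\lambda_0\|_1,C_0/\gamma\}$ by induction, and then a uniform bound on $x_k$.

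Apply Lemma 4 with $\nu=0$ and with the step function of $\lambda_k$. The interpolant has slope $-g(x_k,t_k)$, so (a) follows from uniform continuity of the data. Condition (b) follows as in Theorem 1, because interpolation changes $w$ by $O(\Delta)$. The gradients in (c) tend to zero uniformly. Summing (7) gives $\Delta\sum_k\lambda_k^\top g(x_k,t_k)\ge-\Delta\|\lambda_0\|_1/c$, which completes (c). The proof of Corollary 1(ii) is unchanged. ∎

### D. Example

The test problem of [1] is
$$\min_x\ \tfrac12(x_1+\sin t)^2+\tfrac32(x_2+\cos t)^2\quad\text{s.t.}\quad x_2-x_1-\cos t\le0.$$
At the unconstrained minimizer $x_\emptyset=(-\sin t,-\cos t)$, the constraint function equals $\sin t-2\cos t$. Its integral from $0$ is $G(t)=1-\sqrt5\cos(t-\theta)$, where $\theta=\arctan2$. For $K=\infty$ and $w^0=0$, equation (5) is solved by
$$w(t)=\max_{0\le s\le t}G(s)-G(t),$$
and this solution is unique by Theorem 2 below.

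Apart from isolated instants, the bucket is empty only on $[2\theta,\pi+\theta]$. After time $\pi+\theta$, the limit of every smooth system ignores the constraint permanently. It violates it during half of each period, by as much as $\sqrt5$.

The equation $\nabla_xL=0$ holds along this limit. So stationarity alone does not imply optimality, contrary to [1, Lemma 4]. No result of [1] is used in this paper.

## V. Uniqueness of the Limit

The right-hand side of (5) is discontinuous in $w$, and switching times may accumulate. Uniqueness therefore needs a separate argument.

**Theorem 2.** *Let Assumptions 1 and 2 hold, together with one of the following conditions.*

*(L) For all $I$ and $t$, the gradients of the constraints of $P_I(t)$ that are active at $x_I(t)$ are linearly independent.*

*(A) The functions $f$ and $g_i$ are real analytic on a neighborhood of $\mathbb R^n\times[0,T]$.*

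*Then a bucket trajectory is determined by its capacity and its initial value. Consequently, the whole sequence converges in Theorem 1 and in Proposition 1. Under (A), the output consists of finitely many arcs of the curves $x_I$.*

*Proof.* The case $K=0$ is trivial, so let $K>0$. Let $w$ and $\tilde w$ be bucket trajectories with outputs $x$ and $\tilde x$, and suppose that $w(t_0)=\tilde w(t_0)$ for some $t_0<T$.

It suffices to prove that $x=\tilde x$ a.e. on some interval $[t_0,t_1]$. Indeed, (5) then gives $(w_i-\tilde w_i)(\dot w_i-\dot{\tilde w}_i)\le0$, so $w=\tilde w$ on that interval.

Put $I_0=I(t_0)$. For $t$ near $t_0$, both trajectories satisfy
$$I(t)\subseteq I_0,\qquad\dot w_i=-g_i(x(t),t)\quad(i\in I_0).\tag{8}$$

**Case (L).** The multiplier $\lambda_I(t)$ of $P_I(t)$ is unique and continuous. Put $x^0=x_{I_0}(t_0)$, $\lambda^0=\lambda_{I_0}(t_0)$ and $\lambda(t)=\lambda_{I(t)}(t)$. Define $\tilde\lambda(t)$ likewise.

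*Step 1: both trajectories stay near $(x^0,\lambda^0)$.* Call $I\subseteq I_0$ *good* if $x_I(t_0)=x^0$. For a good set, $\lambda_I(t_0)$ is a multiplier of $P_{I_0}(t_0)$. It therefore equals $\lambda^0$, and so $I$ contains the support of $\lambda^0$.

Consider $\ell(t)=(\lambda^0)^\top w(t)$, which is nonnegative and vanishes at $t_0$. When $I(t)$ is good, $\ell(t)=0$, so $\dot\ell=0$ at almost all such times. At almost all other times near $t_0$, relations (3) and (8) and continuity give
$$\dot\ell=-(\lambda^0)^\top g(x_{I(t)}(t),t)<0.$$
Hence $I(t)$ is good for a.e. $t\in[t_0,t_1]$ if $t_1$ is close to $t_0$. There are finitely many index sets, so the essential supremum of $\|(x,\lambda)-(x^0,\lambda^0)\|$ on $[t_0,t_1]$ tends to zero as $t_1\downarrow t_0$. The same holds for $(\tilde x,\tilde\lambda)$.

*Step 2: a small-gain argument.* Let $S=\{i\in I_0:g_i(x^0,t_0)=0\}$. By Step 1 and complementary slackness, $\lambda$ and $\tilde\lambda$ vanish outside $S$ a.e. on a short interval. If $S$ is empty we are done.

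Otherwise, let $B$ be the matrix with columns $\nabla_xg_i$, $i\in S$. By the implicit function theorem, the Jacobian of $\lambda_S\mapsto-g_S(X(\lambda,t),t)$ is $B^\top(\nabla_{xx}L)^{-1}B$. It is continuous in $(\lambda,t)$, and its value $M$ at $(\lambda^0,t_0)$ is positive definite by (L).

Put $u=w_S-\tilde w_S$ and $v=\lambda_S-\tilde\lambda_S$. Integrate the Jacobian along the segment from $\tilde\lambda(t)$ to $\lambda(t)$. By Step 1, for $t_1$ close to $t_0$,
$$\dot u=Mv+r,\qquad\|r\|\le\frac{\|v\|}{2C_M}\quad\text{a.e. on }[t_0,t_1].$$
Also $u(t_0)=0$ and $u_iv_i=-w_i\tilde\lambda_i-\tilde w_i\lambda_i\le0$. Lemma 1 gives $\int\|v\|\le\frac12\int\|v\|$. Thus $\lambda=\tilde\lambda$, and so $x=\tilde x$, a.e.

**Case (A).** A relatively compact semianalytic set has finitely many connected components [16], and so do its projections. Apply this to the compact KKT sets of Lemma 2. After finitely many points are removed from $[0,T]$, each of the functions
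$$g_i(x_I(t),t),\qquad f(x_I(t),t)-f(x_J(t),t)$$
has a constant sign ($+$, $-$ or $0$) on each remaining open interval.

Fix such an interval $U$. Let $\rho(I)$ be the number of sets $J$ whose optimal value on $U$ is smaller than that of $I$. If $I\subseteq J$, then $\rho(I)\le\rho(J)$. If equality holds, then $x_I=x_J$ throughout $U$. Otherwise these curves differ at every point of $U$.

*Step 1: $\rho(I(t))$ is nondecreasing on $U$.* Fix $s\in U$ and put $J=I(s)$. For $t$ near $s$ we have $I(t)\subseteq J$, and hence $\rho(I(t))\le\rho(J)$. Let $\bar\lambda$ be a multiplier of $P_J(s)$, and put $\ell=\bar\lambda^\top w$. By constancy of signs, $g_i(x_J(t),t)=0$ on $U$ whenever $\bar\lambda_i>0$.

For a.e. $t$ near $s$, it follows that $\dot\ell=0$ if $\rho(I(t))=\rho(J)$. Otherwise $\dot\ell<0$, by (3) and continuity. Since $\ell(s)=0$ and $\ell\ge0$, we obtain $x=x_J$ a.e. just after $s$.

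The buckets with $\bar\lambda_i>0$ therefore remain empty just after $s$. At every such time $t$, the pair $(x_J(s),\bar\lambda)$ is a KKT pair of $P_{I(t)}(s)$, so $\rho(I(t))=\rho(J)$.

Thus $\rho(I(\cdot))$ keeps its value just to the right of each point and is no larger just to the left. Such a function is nondecreasing.

*Step 2: identification of the first arc.* The function $\rho(I(\cdot))$ takes finitely many values, so $U$ splits into finitely many intervals on which it is constant. On each of them, the local inclusion $I(t)\subseteq I(s)$ shows that the curve $x_{I(t)}(\cdot)$ is locally independent of $t$. Hence it is one fixed curve. This proves the last assertion of the theorem.

In particular, on some $(t_0,t_1)$ we have $x=x_I$ for a single $I\subseteq I_0$, and each $g_i(x_I(t),t)$ has constant sign there. For $i\in I_0$ this sign cannot be positive, by (8) and $w_i\ge0$. So $x_I$ is feasible for $P_{I_0}$, which gives $x=x_{I_0}$. The same argument gives $\tilde x=x_{I_0}$. ∎

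## VI. Periodic Quadratic Programs: Universality and Chaos

Consider the problems
$$\min_{x\in\mathbb R^m}\ \tfrac12\big(x+a(t)\big)^\top M(t)^{-1}\big(x+a(t)\big)\quad\text{s.t.}\quad x_i\le0,\ \ i\in[m],\tag{9}$$
where $a$ and $M\succ0$ are $C^\infty$ and have period one. Assumptions 1 and 2 and condition (L) hold, and we may take $\hat x=-\mathbf 1$.

The projected flow behaves simply on (9). For $\varphi\equiv1$ and $p=q=0$, monotonicity of the saddle operator gives
$$\tfrac12\tfrac d{dt}\|(x,\lambda)-(\tilde x,\tilde\lambda)\|^2\le-\alpha\mu\|x-\tilde x\|^2.$$
So any two primal trajectories differ by a square integrable function on $[0,\infty)$. We show that the smooth systems can behave very differently.

### A. Realization of prescribed maps

Let $K=\infty$. By Remark 1, a Lipschitz function $w$ is a bucket trajectory of (9) whenever
$$\dot w=a+M\lambda,\qquad w\ge0,\quad\lambda\ge0,\quad w_i\lambda_i=0.\tag{10}$$
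The next lemma empties one bucket and adds a prescribed function of its content to the others. We call this operation a *transfer*.

**Lemma 5.** *Let $i\in[m]$ and $D>0$, and let $\psi:[0,D]\to\mathbb R^m$ be $C^\infty$ with $\psi_i\equiv0$. On any nondegenerate compact time interval there are $C^\infty$ data $a$ and $M\succ0$ with the following property. For every $y\ge0$ with $y_i\le D$, there is a solution of (10) from $y$ to*
$$y-y_ie_i+\psi(y_i),$$
*provided that this vector is nonnegative. Near both ends of the interval, $a=0$, $\lambda=0$ and $M=I_m$. The function $\lambda$ is bounded uniformly in $y$.*

The proof is in Appendix E. Transfers can be concatenated and repeated periodically.

**Theorem 3.** *Let $K=\infty$.*

*(i) For every $C^\infty$ function $\Phi:[0,1]\to[0,\infty)$, there is a problem (9) with $m=2$ whose bucket trajectories satisfy*
$$w(0)=(s,r)\in[0,1]^2\ \Longrightarrow\ w(1)=(\Phi(s)+r,\,0).$$
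*There is also a time $t_*\in(0,1)$ at which $w_1(t_*)=0$ for all these trajectories.*

*(ii) For every polynomial map $\Phi:[0,1]^d\to[0,1]^d$, there is a problem (9), with some $m>d$, such that $w(0)=(s,0)$ implies $w(k)=(\Phi^k(s),0)$ for all $s\in[0,1]^d$ and all integers $k\ge0$.*

*Proof.* By Theorem 2 it suffices to construct the trajectories.

(i) Transfer bucket 1 with $D=1$ and $\psi=\Phi e_2$, ending at time $t_*$. This gives $(0,\Phi(s)+r)$. Then transfer bucket 2 with $D=1+\max\Phi$ and $\psi(\tau)=\tau e_1$.

(ii) The powers $(c^\top s)^j$, with $c$ in the unit simplex and $j\ge0$, span the polynomials in $s$. Hence $\Phi(s)=\sum_{l=1}^N\psi^l(c_l^\top s)$ for polynomial curves $\psi^l$ in $\mathbb R^d$ and vectors $c_l$ in the simplex. Add a large constant vector to $\psi^1$ and subtract it from $\psi^N$, so that all partial sums are nonnegative.

Take $m=d+N$. Transfer each of the first $d$ buckets linearly, so that bucket $d+l$ holds $c_l^\top s\in[0,1]$. Then, for $l=1,\dots,N$, transfer bucket $d+l$ to the first $d$ buckets using $\psi^l$. The result is $(\Phi(s),0)$. ∎

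### B. Chaos at finite gain

**Theorem 4.** *Take the two-variable problem of Theorem 3(i) with $\Phi(s)=\sin^2(4\pi s)$. Let (4) be any smooth system satisfying Assumption 3, with $p=q=0$. For every sufficiently large $\alpha$, its period map has a compact forward invariant set on which it factors onto the one-sided shift on two symbols. Its topological entropy on that set is therefore at least $\log2$.*

*Moreover, for every binary sequence $(\omega_k)_{k\ge0}$ there is a solution with*
$$\int_k^{k+t_*}x_1\,dt\le\tfrac{13}{32}\ \text{ if }\omega_k=0,\qquad\int_k^{k+t_*}x_1\,dt\ge\tfrac{15}{32}\ \text{ if }\omega_k=1.$$

*Proof.* We construct a topological horseshoe in the manner of [17]. Write $w$ for $w^\alpha$. By Lemma 3, the bounded set $Q=\{E\le E_0,\ \lambda>0\}$ is forward invariant for $\alpha\ge\alpha_0$. The vector field is locally Lipschitz in the state, so the period map is defined and continuous on $Q$. Put
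$$Y_0=[\tfrac14,\tfrac38],\qquad Y_1=[\tfrac12,\tfrac58],\qquad\Sigma_j=\{(x,\lambda)\in Q:\ w_1\in Y_j,\ w_2\le\tfrac1{32}\}.$$
The sets $\Sigma_0$ and $\Sigma_1$ are disjoint. They are compact because $h(s)\to\infty$ as $s\to0$.

For large $\alpha$, every solution starting in $\Sigma_0\cup\Sigma_1$ satisfies
$$|w_1(t_*)|\le\tfrac1{32},\qquad|w_1(1)-\Phi(w_1(0))|\le\tfrac1{16},\qquad w_2(1)\le\tfrac1{32}.\tag{11}$$
Otherwise there is a high-gain sequence violating (11) with $w(0)\to(s,r)$, where $s\in Y_0\cup Y_1$ and $0\le r\le\frac1{32}$. By Theorems 1–3, $w_1(t_*)\to0$ and $w(1)\to(\Phi(s)+r,0)$, a contradiction.

Call a path in $Q\cap\{w_2\le\frac1{32}\}$ a *crossing* if $w_1$ takes on it a value at most $\frac14$ and a value at least $\frac58$. One crossing is obtained by fixing $x=\hat x$ and $w_2=0$ and varying $w_1$.

For each $j$, every crossing has a subpath in $\Sigma_j$ along which $w_1$ joins the two endpoints of $Y_j$. At those endpoints $\Phi$ equals $0$ and $1$. By (11), the image of this subpath under the period map is again a crossing. Repeating the argument gives nested compact parameter intervals. Their intersection contains an initial state whose $k$th iterate lies in $\Sigma_{\omega_k}$ for every $k$.

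The states whose iterates all lie in $\Sigma_0\cup\Sigma_1$ form a compact forward invariant set. The itinerary map on this set is continuous and onto, and it intertwines the period map with the shift.

Finally, $\dot w_1=-x_1$, so the integral in the theorem equals $w_1(k)-w_1(k+t_*)$. The stated bounds follow from (11). ∎

The gap between the two integral bounds does not depend on $\alpha$. Thus the chaos remains visible in the primal variable however large the gain is.

### C. Failure of uniqueness for smooth data

**Proposition 2.** *There is a quadratic program with $n=m=3$ and $C^\infty$ data, satisfying Assumptions 1 and 2, whose constraint gradients are independent for every $t>0$, and which has a continuum of bucket trajectories with $K=\infty$ and $w(0)=0$.*

*Proof.* Take $a$ and $M$ from Theorem 3(i) with $\Phi(s)=8s$. For $s\in[0,1]$, let $(W_s,\Lambda_s)$ be the constructed solution of (10) from $(s,0)$ to $(8s,0)$. On $[0,1]$, both $a$ and $\Lambda_s$ vanish outside a compact interval $Y\subset(0,1)$.

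Choose a smooth positive function $\Theta$ with $\Theta=1$ on $Y$ and $\Theta(\tau+1)=2\Theta(\tau)$. With $\tau=-1/t$, put
$$A(t)=\Theta(\tau)M(\tau)^{1/2},\qquad c(t)=t^{-2}\Theta(\tau)^2M(\tau)^{-1/2}a(\tau).$$
Each derivative of $A$ and $c$ is $O(t^{-k}2^{-1/t})$ for some $k$. Hence both extend smoothly by zero to $t=0$. Consider
$$\min_{(x,y)\in\mathbb R^2\times\mathbb R}\ \tfrac12\|x+c(t)\|^2+\tfrac12(y-1)^2\quad\text{s.t.}\quad A(t)x+y\mathbf 1\le0,\quad y\le0.$$
The point $(0,-1)$ is strictly feasible. The three gradients are independent for $t>0$.

For $\tau\in[j,j+1]$, with $j$ a negative integer, define
$$(w_1,w_2)=8^jW_s(\tau-j),\qquad(\lambda_1,\lambda_2)=2^jt^{-2}\Lambda_s(\tau-j),$$
together with $w_3=0$ and $\lambda_3=1-\lambda_1-\lambda_2$. For small $T$ we have $\lambda_3>0$. The pieces of $w$ join continuously, and $w$ extends to a Lipschitz function with $w(0)=0$.

The Lagrangian is minimized at $y=0$ and $x=-c-A(\lambda_1,\lambda_2)^\top$. At this point
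$$-Ax=8^jt^{-2}(a+M\Lambda_s)=(\dot w_1,\dot w_2)^\top.$$
By Remark 1, each $s\in[0,1]$ gives a bucket trajectory. These trajectories are distinct. ∎

## VII. Discussions and Future Work

For strongly convex problems under Slater's condition, keeping the multipliers positive does not remove the difficulty noticed in [1]. The size of a small multiplier records the past slack of its constraint. At high gain this record governs the motion through the law (5), and on suitable periodic problems it produces chaos. The design rule that follows is to make the capacity vanish. For the multiplicative flow, it suffices to use a floor with $\delta\to0$ and $\log(1/\delta)=o(\alpha)$.

Our theorems concern the gradient systems (4) and the exponential method of multipliers. They do not cover the Newton-type system of [1], and they give no rate of convergence. We also do not claim that the invariant set of Theorem 4 is attracting. Rates, merely convex costs and matrix-valued multipliers are natural subjects for further work.

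## Appendix A: Proof of Lemma 1

We use induction on $d$, the case $d=0$ being empty. Constants $C$ depend only on $M$.

Put $D=\sum_i|u_iv_i|/\|u\|$ where $u\ne0$, and $D=0$ elsewhere. The function $V=(u^\top M^{-1}u)^{1/2}$ satisfies $\dot V\le-D/C+C\|r\|$ a.e. Hence
$$\|u(b)\|+\int_a^bD\le C\Big(\|u(a)\|+\int_a^b\|r\|\Big).\tag{12}$$

Let $\omega=\|v\|+\|r\|$ and $\beta=1+\|M\|$, so that $\|\dot u\|\le\beta\omega$. For a proper subset $S$ of the indices, apply the induction hypothesis to $u_S$ with forcing $M_{SS^c}v_{S^c}+r_S$. This gives $C_1\ge1$ such that, for all proper $S$ and all subintervals,
$$\int_s^{s'}\omega\le C_1\Big(\|u_S(s)\|_\infty+\int_s^{s'}\big(\|v_{S^c}\|+\|r\|\big)\Big).\tag{13}$$

Put $\kappa=1/(4\beta C_1)$, and suppose that $R=\|u(s)\|_\infty>0$. One of the $d$ open intervals $(\kappa^{k+1}R,\kappa^kR)$, $0\le k<d$, contains none of the numbers $|u_i(s)|$. For this $k$, put $\sigma=\kappa^kR$ and $S=\{i:|u_i(s)|<\sigma\}$. Then $S$ is proper and $\|u_S(s)\|_\infty\le\kappa\sigma$.

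Make a step from $s$ to the time $s'$ at which $\int_s^{s'}\omega=\sigma/(2\beta)$. During the step, $u$ stays within $\sigma/2$ of $u(s)$. Hence $R/2\le\|u\|_\infty\le2R$, and $|u_j|\ge\kappa^dR/2$ for $j\notin S$. It follows that $\|v_{S^c}\|\le CD$. The term $C_1\|u_S(s)\|_\infty$ in (13) is at most half of the left side, so
$$\int_s^{s'}\omega\le C\int_s^{s'}(D+\|r\|).$$

A compact interval $[a',b']$ on which $u\ne0$ is covered by finitely many consecutive steps, because $\sigma$ is bounded below there. The last step may be incomplete, and then contributes at most $C\|u(b')\|$ to $\int\omega$.

Let $[a',b']$ exhaust a component of $\{u\ne0\}$. The extra term tends to zero unless the component ends at $b$. On $\{u=0\}$ we have $Mv=-r$ a.e. Summing over the components gives
$$\int_a^b\omega\le C\Big(\|u(b)\|+\int_a^b(D+\|r\|)\Big),$$
and (12) completes the proof. ∎

## Appendix B: Proof of Lemma 2

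(i) A strictly feasible point remains so for nearby times. By compactness, convexity and a smooth partition of unity, there are a smooth $\hat x$ and $\gamma>0$ with $g_i(\hat x(t),t)\le-\gamma$. Convexity gives
$$\nabla_xg_i^\top(x-\hat x)\ge g_i(x,t)+\gamma,\qquad\nabla_xf^\top(x-\hat x)\ge\mu\|x-\hat x\|^2-\|\nabla_xf(\hat x,t)\|\,\|x-\hat x\|.$$
These inequalities imply (2).

(ii) The set of KKT triples is closed, and it is bounded by (2). A single-valued map with compact graph is continuous. Continuity of $X$ follows from $\mu\|X(\lambda,t)-y\|\le\|\nabla_xL(y,\lambda,t)\|$, applied with $y=X(\lambda',t')$.

(iii) Strong convexity of $L$ gives
$$f(x_I,t)+\lambda^\top g(x_I,t)\ge f(x_J,t)+\tfrac\mu2\|x_I-x_J\|^2.$$
Now use $f(x_I,t)\le f(x_J,t)$. ∎

## Appendix C: Proof of Lemma 3

By (2) and (6),
$$\frac{\dot E}\alpha\le C_0-\frac\mu2\|x-\hat x\|^2-\gamma\|\lambda\|_1-\sum_i\min\{\lambda_i,1\}\,g_i+\frac C\alpha\big(\|x-\hat x\|+\|\lambda\|_1\big).$$
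Convexity gives $-g_i(x,t)\le C(1+\|x-\hat x\|)$. Therefore, for large $\alpha$,
$$\dot E/\alpha\le C'-\tfrac\mu4\|x-\hat x\|^2-\tfrac\gamma2\|\lambda\|_1.$$
The right side is negative outside a fixed bounded set. Choose $E_0$ larger than the supremum of $E$ on that set. ∎

## Appendix D: Proof of Lemma 4

We use Minty's monotonicity method, as is customary for doubly nonlinear equations [18].

By (a), the $w^k$ are eventually equi-Lipschitz. Pass to a subsequence along which $w^k\to w$ uniformly, while $\lambda^k\to\lambda$ and $\nu^k\to\nu$ weakly in $L^2$. The weak limits are bounded and nonnegative. By (b), $0\le w_i\le K$, $\lambda_i=0$ a.e. on $\{w_i>0\}$, and $\nu_i=0$ a.e. on $\{w_i<K\}$. In particular, $\lambda^\top\dot w=0$ a.e. By (a), $g^k\to-\dot w-\nu$ weakly.

Define $x(t)=X(\lambda(t),t)$. Adding the convexity inequalities for $f$ and the $g_i$ at $x^k$ and at $x$ gives
$$\mu\|x^k-x\|^2\le(d^k)^\top(x^k-x)-(\lambda^k-\lambda)^\top\big(g^k-g(x,t)\big).$$
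The integral of the right side equals
$$\int\big((d^k)^\top x^k-(\lambda^k)^\top g^k\big)-\int(d^k)^\top x+\int(\lambda^k-\lambda)^\top g(x,t)+\int\lambda^\top g^k.$$
By (c), the first term has nonpositive upper limit. The next two terms tend to zero. The last tends to $-\int\lambda^\top\nu\le0$. Hence $x^k\to x$ in $L^2$ and $\lambda^\top\nu=0$ a.e. It follows that $\dot w=-g(x,t)-\nu$.

For a.e. $t$ and every $i\in I(t)$ we have $\dot w_i=0$. Thus $g_i=-\nu_i\le0$ and $\lambda_ig_i=0$. So $(x,\lambda)$ is a KKT pair of $P_{I(t)}(t)$, and $x(t)=x_{I(t)}(t)$.

Where $w_i<K$ we have $\dot w_i=-g_i$ a.e. Where $w_i=K$ we have $\dot w_i=0$ and $g_i\le0$ a.e. This is (5). ∎

## Appendix E: Proof of Lemma 5

We use two phases, each with its own clock $\tau$. Put $\xi(\tau)=e_i-\psi'(\tau)$ and $b=\beta(\mathbf 1-e_i)$, where $\beta\ge\max\|\psi'\|_\infty$.

In the first phase, $\tau\in[0,D]$ and
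$$a=b-\xi,\qquad M=\xi\xi^\top+I_m-e_ie_i^\top.$$
Since $\xi_i=1$, the matrix $M$ is positive definite and $Me_i=\xi$. Take $\lambda=0$ for $\tau<y_i$ and $\lambda=e_i$ afterwards. Then $dw/d\tau$ equals $b-e_i+\psi'(\tau)$ before $y_i$, and equals $b$ afterwards.

Bucket $i$ empties at $\tau=y_i$ and stays empty, and the other buckets do not decrease. So (10) holds, and the phase ends at
$$y-y_ie_i+\psi(y_i)-\psi(0)+Db.$$

In the second phase, $\tau\in[0,1]$, $a=\psi(0)-Db$, $M=I_m$ and $\lambda=0$. The state moves along a segment between two nonnegative vectors and reaches the required point.

Place the two phases in disjoint interior subintervals of the given time interval. Use smooth nondecreasing clocks $\tau(t)$ that are constant near the ends of these subintervals, and multiply $a$ and $\lambda$ by $\dot\tau$. This preserves (10). Elsewhere set $a=0$ and $\lambda=0$, and interpolate $M$ smoothly within the convex cone of positive definite matrices. ∎
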